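\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\LVC}{\mathsf{LVC}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\bS}{\mathbf S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mtest}{m^{\mathrm{test}}_\epsilon}

\title{Local Shattering and Tight Lower Bounds for\\ Distribution-Free Sample-Based Testing}
\author{Claude}
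\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blais, Ferreira Pinto Jr., and Harms (STOC 2021) gave a general lower bound of $\Omega(\LVC^2/(\VC\log\VC))$ for distribution-free sample-based testing, where $\LVC$ is the lower VC dimension. Since $\LVC\le\VC$, this bound always stops a logarithmic factor short of the cost of learning. We strengthen their theorem by replacing $\LVC$ with a local version that can exceed the VC dimension. When it does so by a factor of five, the logarithm disappears.

For smoothly parametrized classes, we reduce this condition to a rank computation on a single decision boundary, and the resulting bound holds even against finitely many adaptive queries. We obtain the tight sample complexity $\Theta(\VC/\epsilon)$ for every multivariate analytic Dudley class, including polynomial threshold functions of every degree in two or more variables. On the hypercube, we obtain tight bounds for polynomial threshold functions of degree up to $c\sqrt{n/\log n}$ and for decision trees of size up to $2^{\sqrt n}$.
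\end{abstract}

\section{Introduction}

When does it take as much data to check a hypothesis class as to learn it? We study this question in the distribution-free sample-based model of Goldreich, Goldwasser, \& Ron \cite{GGR98}. Fix a class $\cH$ of functions $\cX\to\{0,1\}$. A tester sees independent examples $(x,f(x))$ with $x\sim\mathcal D$, where $f$ and $\mathcal D$ are unknown. With probability at least $2/3$, it must accept if $f\in\cH$, and reject if $f$ is \emph{$\epsilon$-far} from $\cH$, meaning that $\Pr_{x\sim\mathcal D}[f(x)\ne h(x)]\ge\epsilon$ for all $h\in\cH$. Write $\mtest(\cH)$ for the optimal number of examples. The benchmark is PAC learning, which costs $\Theta(\VC(\cH)/\epsilon)$.

For $S\subseteq\cX$, let $\VC_S(\cH)$ be the largest $k$ such that \emph{some} $k$-subset of $S$ is shattered, and $\LVC_S(\cH)$ the largest $k\le|S|$ such that \emph{all} of them are. The main theorem of Blais, Ferreira Pinto Jr., \& Harms \cite{BFH21} states that, for small constant $\epsilon$,
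\begin{equation}\label{eq:bfh}
\mtest(\cH)=\Omega\left(\frac{\LVC_S(\cH)^2}{\VC_S(\cH)\log\VC_S(\cH)}\right),
\end{equation}
provided that $|S|>5\VC_S(\cH)$ and $\LVC_S(\cH)\ge C\,\VC_S(\cH)^{3/4}\sqrt{\log\VC_S(\cH)}$.

This is never more than $\VC/\log\VC$, so it cannot show that testing is as hard as learning. Nor can the logarithm simply be deleted. Functions with at most $k$ ones have $\LVC=\VC=k$, and can be tested with $O(k/(\epsilon\log k))$ samples \cite{Wan26} (see also \cite{FH25,BGY26}). For halfspaces, Chen, Ferreira Pinto Jr., Harms, Patel, \& Servedio \cite{CFHPS26} recently proved the tight bound $\Theta(n/\epsilon)$ using constructions tailored to that class. This leads to the question:
\begin{quote}
\emph{Is there a general lower bound that contains \eqref{eq:bfh} and can reach the full cost of learning?}
\end{quote}

\subsection{Our results}

We obtain such a bound by relaxing the notion of shattering. A labelling may be realized after \emph{moving} the points, as long as the move is invisible to someone who sees only $d$ of them.

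Let $\bS=(z_1,\dots,z_M)$ be a random sequence of distinct points of $\cX$. Write $|\bS|=M$, and let $\VC_{\bS}(\cH)\le\VC(\cH)$ be the largest VC dimension of $\cH$ on an outcome of $\bS$. We write $z_J=(z_j)_{j\in J}$, and $\TV$ for the total variation distance between the laws of two random variables.

\begin{definition}[Local LVC dimension]
A set $T\subseteq[M]$ is \emph{$d$-shattered} if for every $\ell:T\to\{0,1\}$ there is a random sequence $(x_j)_{j\in T}$ of points of $\cX$ such that:
\begin{enumerate}
\item almost surely, some $h\in\cH$ has $h(x_j)=\ell_j$ for all $j\in T$; and
\item $\E_J\,\TV(x_J,z_J)\le1/20$, for a uniformly random $J\subseteq T$ of size $\min\{d,|T|\}$.
\end{enumerate}
Let $\LVC^{(d)}_{\bS}(\cH)$ be the largest $N\le M$ such that all $N$-subsets of $[M]$ are $d$-shattered.
\end{definition}

Throughout, $0<\epsilon\le\epsilon_0$ for an absolute constant $\epsilon_0$. The dimensions appearing in our lower bounds are finite and at least a sufficiently large absolute constant. All implied constants are absolute, and testers are measurable.

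\begin{theorem}\label{thm:main}
Let $\cH$ be any class, let $|\bS|\ge5\VC_{\bS}(\cH)$, and let $N=\LVC^{(d)}_{\bS}(\cH)$. Then
\[
\mtest(\cH)=\Omega\left(\frac1\epsilon\min\left\{d,\frac{N}{\log N}\right\}\right).
\]
If $N\ge5\VC_{\bS}(\cH)$, then $\mtest(\cH)=\Omega(d/\epsilon)$.
\end{theorem}

A fixed set $S$ has $\LVC_S^{(d)}\ge\LVC_S$, since we may take $x=z$. Setting $d=\LVC_S(\cH)$, and passing to a finite subset of $S$ if needed, gives the simplest case of the theorem.

\begin{corollary}\label{cor:fixed}
If $|S|\ge5\VC_S(\cH)$, then $\mtest(\cH)=\Omega\big(\LVC_S(\cH)/(\epsilon\log\LVC_S(\cH))\big)$.
\end{corollary}

This already implies \eqref{eq:bfh}, gains a factor $\VC_S/\LVC_S$, and drops the second hypothesis. No better bound in terms of $\LVC_S$ and $\VC_S$ is possible (Proposition~\ref{prop:tight}). The purpose of allowing random $\bS$ is to pass this barrier. Our second theorem gives a general way to do so.

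A \emph{smooth family} in $\cH$ is a $C^1$ function $F:\Pi\times\cX\to\R$, with $\Pi\subseteq\R^P$ and $\cX\subseteq\R^n$ open, such that $h_\theta=\ind{F(\theta,\cdot)\ge0}$ belongs to $\cH$ for all $\theta\in\Pi$. We require each $F(\cdot,x)$ to be constant or to have no critical point. This is automatic if $F$ is affine in $\theta$ or has an additive bias parameter. The \emph{boundary} and the \emph{tangent class} at $\theta$ are
\begin{align*}
\partial_\theta&=\{x:F(\theta,x)=0,\ \nabla_xF(\theta,x)\ne0\},\\
\cT_\theta&=\big\{x\mapsto\ind{\ip v{\nabla_\theta F(\theta,x)}\ge0}:v\in\R^P\big\}.
\end{align*}
A finite set is shattered by $\cT_\theta$ exactly when its gradients $\nabla_\theta F(\theta,x)$ are linearly independent.

\begin{theorem}\label{thm:boundary}
Suppose $\cH$ contains a smooth family. For any parameter $\theta_0$ and any finite $S\subseteq\partial_{\theta_0}$ with $|S|\ge5\VC(\cH)$,
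\[
\mtest(\cH)=\Omega\big(\LVC_S(\cT_{\theta_0})/\epsilon\big).
\]
This many samples are needed even if the tester may also make any finite number of adaptive queries to $f$.
\end{theorem}

The query statement is about ordinary testers, whereas the query version of \eqref{eq:bfh} in \cite{BFH21} is about tolerant ones. The table lists our applications, with $D$ denoting the VC dimension.

\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll|l|ll}
Domain&Class&\cite{BFH21}, constant $\epsilon$&This paper&\\\hline
$\R^n$, $n\ge2$&Multivariate analytic Dudley&$\Omega(D/\log D)$&$\Theta(D/\epsilon)$&Thm.~\ref{thm:dudley}\\
&Degree-$k$ PTFs&$\Omega(D/\log D)$&$\Theta\big(\binom{n+k}k/\epsilon\big)$&Thm.~\ref{thm:dudley}\\
&Networks of $k$ $\tanh$ units&not treated&$\Omega(nk/\epsilon)$&Thm.~\ref{thm:nets}\\
$\{0,1\}^n$&Degree-$k$ PTFs, $k\le c\sqrt{n/\log n}$&$\Omega(D/\log D)$&$\Theta\big(\binom n{\le k}/\epsilon\big)$&Thm.~\ref{thm:ptf}\\
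&Size-$k$ decision trees, $k\le2^{\sqrt n}$&$\Omega\big(\frac{k}{\log k\log\log k}\big)$&$\Theta(k\log n/\epsilon)$&Thm.~\ref{thm:trees}
\end{tabular}
\end{center}

\begin{description}
\item[Polynomial threshold functions (PTFs).] The tight bound for degree one is due to \cite{CFHPS26}. Over the reals we cover every degree, already in the plane. The closest earlier result with queries is by Chen \& Patel \cite{CP22}, who showed that halfspace testers over $\R^n$ with finitely many queries need $\Omega(n/\log n)$ samples.
\item[Decision trees.] The new bound removes both logarithmic losses and identifies the dependence on $n$, which the earlier bound does not capture.
\end{description}
We do not determine the complexity of univariate PTFs, or of the two Boolean classes outside the stated ranges of $k$.

\subsection{Our techniques}

As in \cite{BFH21}, we label more than $5\VC$ points at random, which gives a function far from $\cH$. Their accepted instances are supported on a shattered set. These must have smaller support than the rejected ones, and hiding the difference costs a logarithm. With local shattering, the two supports can have the same size. The definition is a form of bounded indistinguishability \cite{BIVW16}. It is also related to the passive testing dimension of \cite{BBBY12}, in which the distribution of points is fixed.

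\paragraph{Smooth classes.} We place points on a random decision boundary and nudge each to the side dictated by its label. On any $d$ points, a small change of parameter cancels the nudges. Absorbing labels into a shift of the parameter is the idea of the ``lock and key'' construction for halfspaces in \cite{CFHPS26}. We carry it out in local coordinates for an arbitrary smooth family, and show how to answer queries consistently. For Dudley classes, the required rank comes from a local analytic version of Bertini's theorem.

\paragraph{Boolean classes.} For PTFs we combine many copies of the lock and key construction, each with exponentially small error. For decision trees we bound the exponential moment of the correlation between two random trees.

\section{General Lower Bound}

Two examples show what the definition does and does not allow.

\begin{example}
Let $\cH$ be the halfplanes and $z_j=(j,\alpha j+\beta)$, for independent Gaussians $\alpha,\beta$. Moving each point up or down by $\eta$ realizes any labelling. The law of any two points changes by $o(1)$ as $\eta\to0$. So $\LVC_{\bS}^{(2)}(\cH)=M$ for arbitrarily large $M$, although $\VC(\cH)=3$.
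\end{example}

\begin{example}
Let $\cH$ be the functions with at most $k$ ones, and let $M,d>k$. Among any $k+1$ points labelled $1$, two must coincide, which never happens in $\bS$. So $\LVC^{(d)}_{\bS}(\cH)=k$, in agreement with the fact that this class is easier to test than to learn.
\end{example}

\subsection{Ingredient 1: Hiding a small support}

The first bound of Theorem~\ref{thm:main} needs a support-size lower bound that does not deteriorate when $M\gg N$. We use the moment-matching method of \cite{RRSS09,VV11,WY19}, with nodes adapted from \v Spalek's dual polynomial for OR \cite{Spa08}. Call a random distribution over $[M]$ \emph{symmetric} if its law is invariant under permutations of $[M]$.

\begin{lemma}\label{lem:support}
There is a constant $a\in(0,1]$ such that, for all large $N$ and all $M\ge N$, there are symmetric random distributions $p,q$ over $[M]$ satisfying:
\begin{enumerate}
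\item $p$ always has support size less than $N$;
\item always, $q_j\ge a/M$ for all $j$; and
\item for $t\le aN/\log N$, the laws of $t$ samples from $p$ and of $t$ samples from $q$, averaged over $p$ and $q$, are within distance $1/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil2\log_2N\rceil$ and $\beta=\gamma N/M$, for a constant $\gamma\le1/2$ chosen below. Put $Z_+=\{2\}\cup\{1,4,\dots,L^2\}$ and $Z=\{0,\beta\}\cup Z_+$. For $z\in Z$, define
\[
w_z=\prod_{y\in Z\setminus\{0\}}(-y)\Big/\prod_{y\in Z\setminus\{z\}}(z-y).
\]
These are proportional to the weights of a divided difference, so $\sum_zw_zz^i=0$ for $0\le i\le L$. We have $w_0=1$ and $w_\beta<0$, and for $z\in Z_+$,
\[
|w_z|=\frac\beta{z-\beta}\prod_{y\in Z_+\setminus\{z\}}\frac y{|y-z|}.
\]
Since $\prod_{i\in[L]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2(L!)^2}{(L-j)!(L+j)!}\le2$, we get $|w_{j^2}|\le16\beta/j^4$. Also $|w_2|=O(\beta)$, because $\prod_{i\ge1}i^2/|i^2-2|$ converges. Hence $\sum_{z\in Z_+}z|w_z|\le C\beta$ for an absolute constant $C\ge1$. Set $\gamma=1/(100C)$.

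The positive and negative parts of $w$ have the same mass, which is at least $1$. Normalize them to obtain random variables $U$ and $V$, respectively. Their first $L$ moments agree, $\Pr[U\ne0]\le C\beta$, and $V\ge\beta$ always. Their common mean $\mu$ therefore lies in $[\beta,C\beta]$.

Let $u=1/(12L)$. Expanding the Poisson probabilities as power series, and using $U,V\le L^2$,
\[
\TV\big(\mathrm{Poi}(uU),\mathrm{Poi}(uV)\big)\le\sum_{i>L}\frac{(2u)^i}{i!}\,|\E U^i-\E V^i|\le\mu\sum_{i>L}\Big(\frac{2euL^2}i\Big)^i\le C\beta2^{-L}.
\]
Take independent copies $U_j,V_j$ for $j\in[M]$. The count vectors $(\mathrm{Poi}(uU_j))_j$ and $(\mathrm{Poi}(uV_j))_j$ are within distance $C\gamma N2^{-L}=o(1)$.

The sums $\sum_jU_j$ and $\sum_jV_j$ have mean $M\mu\ge\gamma N$ and variance at most $L^2M\mu$. So they are within a factor $2$ of their mean with probability $1-o(1)$. By Markov's inequality, fewer than $N$ of the $U_j$ are nonzero with probability at least $0.99$. Condition on these symmetric events, and let $p$ and $q$ be proportional to $(U_j)_j$ and $(V_j)_j$. Then item 1 holds, and $q_j\ge1/(2CM)$.

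After conditioning, the count vectors are within distance $0.01+o(1)$. Each has total at least $u\gamma N/4$ with probability $1-o(1)$. Given the weights and the total, listing the counted items in random order produces independent samples from $p$, or from $q$. This proves item 3 for $t\le u\gamma N/4=\Omega(N/\log N)$.
\end{proof}

\subsection{Ingredient 2: Random labellings}

The next lemma is the counting argument of \cite{BFH21}, with explicit constants.

\begin{lemma}\label{lem:far}
Let $|S|=M\ge\max\{5\VC_S(\cH),50\}$. With probability at least $0.99$, a uniformly random labelling of $S$ differs from every $h\in\cH$ on more than $M/50$ points.
\end{lemma}

\begin{proof}
Let $H_2$ be the binary entropy. By the Sauer--Shelah--Perles lemma, $\cH$ induces at most $2^{H_2(1/5)M}$ labellings of $S$. Each is within distance $M/50$ of at most $2^{H_2(1/50)M}$ labellings. The failure probability is thus at most $2^{-0.136M}\le0.01$.
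\end{proof}

\subsection{Main reduction}

\begin{lemma}\label{lem:reduction}
Let $M=|\bS|\ge\max\{5\VC_{\bS}(\cH),50\}$, and suppose all $N$-subsets of $[M]$ are $d$-shattered. Let $p,q$ be symmetric random distributions over $[M]$ with $\min_jq_j\ge a/M$, such that either $N=M$ or $p$ always has support size less than $N$. Suppose their $t$-sample laws are within distance $1/20$, where $1\le t<d$. Then $\mtest(\cH)>at/(5000\epsilon)$ for all $\epsilon\le a/50$.
\end{lemma}

\begin{proof}
Let $\rho=50\epsilon/a$, and suppose a tester uses $m\le t/(100\rho)$ samples. Independently draw $\bS$, $p$, $q$, a uniform $\ell\in\{0,1\}^M$, and a uniform $j_0\in[M]$. Using the standard device of a heavy dummy point, put
\[
\tilde p=\rho p+(1-\rho)\delta_{j_0},\qquad\tilde q=\rho q+(1-\rho)\delta_{j_0}.
\]

\textbf{The two instances.} In the no-instance, $z_j$ has label $\ell_j$ and mass $\tilde q_j$, and the function is $0$ elsewhere. By Lemma~\ref{lem:far}, with probability at least $0.99$ its distance from $\cH$ is at least $(\rho a/M)(M/50)=\epsilon$.

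For the yes-instance, choose a uniformly random $N$-set $T$ containing the support of $\tilde p$. Draw the sequence $(x_j)_{j\in T}$ associated with $\ell|_T$, and give $x_j$ mass $\tilde p_j$. The function is any $h\in\cH$ realizing these labels.

\textbf{Indistinguishability.} Let $i_1,\dots,i_m\sim\tilde p$ be the sampled indices, and let $J$ be the set they form. We compare both instances with the hybrid sample $(z_{i_s},\ell_{i_s})_{s\le m}$. By Markov's inequality, with probability at least $0.99$ at most $t$ indices come from the component $p$. In that case $|J|\le d$.

By symmetry, conditioned on $T$, $\ell$ and $|J|$, the set $J$ is a uniform subset of $T$ of that size. Deleting coordinates cannot increase total variation distance. So $d$-shattering puts the yes-sample within $0.05+0.01$ of the hybrid.

The hybrid and the no-sample are the same randomized function of their index sequences. By the hypothesis on $p$ and $q$, these sequences are within distance $0.05+0.01$.

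The acceptance probabilities of the two instances therefore differ by at most $0.12$. But one is at least $2/3$ and the other is at most $1/3+0.01$, a contradiction.
\end{proof}

\subsection{Proof of the main lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first bound, apply Lemma~\ref{lem:reduction} to the distributions of Lemma~\ref{lem:support}, with $t=\min\{d-1,\lfloor aN/\log N\rfloor\}$. For the second, keep only the first $N$ points of $\bS$, so that $M=N$. Apply Lemma~\ref{lem:reduction} with $p=q$ uniform, $a=1$ and $t=d-1$.
\end{proof}

\section{Geometric Classes}

\subsection{Smooth Families}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Write $S=\{s_1,\dots,s_M\}$ and $d=\lfloor\LVC_S(\cT_{\theta_0})/2\rfloor$.

\textbf{Local coordinates.} For small $\kappa>0$, the segments $c_j(t)=s_j+t\nabla_xF(\theta_0,s_j)$, $|t|<\kappa$, are disjoint and lie in $\cX$. Near $(\theta_0,0)$, the function $F(\theta,c_j(t))$ has positive derivative in $t$. For small enough $\kappa$, the implicit function theorem gives an open ball $B\ni\theta_0$ and $C^1$ functions $\tau_j:B\to(-\kappa/2,\kappa/2)$ such that $F(\theta,c_j(t))$ has the sign of $t-\tau_j(\theta)$. Moreover, $\nabla\tau_j(\theta)$ is a negative multiple of $\nabla_\theta F$ at $(\theta,c_j(\tau_j(\theta)))$.

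Any $2d$ of the vectors $\nabla\tau_j(\theta_0)$ are independent. Shrink $B$ so that this holds at every $\theta\in B$. By the inverse function theorem, after shrinking again, each $\tau_J$ with $|J|\le d$ extends to a $C^1$ diffeomorphism $\chi_J=(\tau_J,\pi_J)$ from $B$ onto an open subset of $\R^J\times\R^{P-|J|}$.

Draw $\theta$ uniformly from $B$. For $\xi\in[-1,1]^M$ and $0<\eta<\kappa/2$, let
\[
z_j(\theta)=c_j(\tau_j(\theta)),\qquad x_j(\theta)=c_j(\tau_j(\theta)+\eta\xi_j).
\]
Then $h_\theta(x_j(\theta))=\ind{\xi_j\ge0}$. Given $\xi$ and $J$ with $|J|\le d$, put
\[
\theta^\eta=\chi_J^{-1}\big(\chi_J(\theta)-(\eta\xi_J,0)\big)
\]
when this is defined, and $\theta^\eta=\theta$ otherwise. For each $\theta$ it is defined once $\eta$ is small. Also, $\chi_J(\theta)$ has a density, and translation is continuous in $L^1$. Therefore
\begin{equation}\label{eq:shift}
\lim_{\eta\to0}\TV(\theta^\eta,\theta)=0,\qquad\text{and for each $\theta$,}\quad x_J(\theta^\eta)=z_J(\theta)\ \text{ for all small }\eta.
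\end{equation}

\textbf{Sample-based testers.} Let $\bS=(z_j(\theta))_{j\le M}$. Given a labelling $\ell$, take $\xi_j=2\ell_j-1$. By \eqref{eq:shift}, $\TV(x_J,z_J)\to0$ for each of the finitely many sets $J$. So $[M]$ is $d$-shattered, and Theorem~\ref{thm:main} applies.

\textbf{Testers with queries.} Now draw $\xi$ uniformly from $[-1,1]^M$, independently of $\theta$. Call $y\in\cX$ \emph{special} if $F(\theta,y)=0$ and
\[
\nabla_\theta F(\theta,y)=-\sum_j\alpha_j\nabla\tau_j(\theta)
\]
for a nonzero $\alpha\in\R^M$ with at most $d$ nonzero entries. Since any $2d$ gradients are independent, $\alpha$ is unique and $\nabla_\theta F(\theta,y)\ne0$. Define
\[
f(y)=\begin{cases}\ind{\ip\alpha\xi\ge0}&\text{if $y$ is special,}\\h_\theta(y)&\text{otherwise.}\end{cases}
\]
Each $z_j(\theta)$ is special, with $f(z_j(\theta))=\ind{\xi_j\ge0}$.

Let an index be uniform in $[M]$ with probability $50\epsilon$, and equal to $1$ otherwise. The no-instance is $f$, with these masses on the points $z_j(\theta)$. By Lemma~\ref{lem:far}, it is $\epsilon$-far with probability at least $0.99$. The yes-instance is $h_\theta$, with the same masses on the points $x_j(\theta)$.

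Suppose a tester takes at most $(d-1)/(5000\epsilon)$ samples, which we may draw at the start. With probability at least $0.99$, their indices form a set $J$ of size at most $d$. Fix such an index sequence and the tester's coins. We claim that, for almost all $(\theta,\xi)$, the run on the no-instance coincides with the run on the yes-instance with parameter $\theta^\eta$, for all small $\eta$.

The labelled samples agree by \eqref{eq:shift}. The run on the no-instance makes finitely many queries, so it suffices to show that each of them, $y$, has $h_{\theta^\eta}(y)=f(y)$ for small $\eta$.

Write $(u,v)=\chi_J(\theta)$ and $G_y(u,v)=F(\theta,y)$. The sample points depend only on $u$. Hence the set $Q(u)$ of possible queries, over all labels and all finite strings of answers, is countable and depends only on $u$. For fixed $u$ and $y$, the set
\[
\{v:G_y(u,v)=0,\ \nabla_vG_y(u,v)\ne0\}
\]
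is a $C^1$ hypersurface, so it has measure zero. By Fubini's theorem, almost surely every $y\in Q(u)$ with $F(\theta,y)=0$ has $\nabla_vG_y=0$. For these $y$, the chain rule gives $\nabla_\theta F=-\sum_{j\in J}\alpha_j\nabla\tau_j$ with $\alpha=-\nabla_uG_y$. Since $\xi$ is independent of $\theta$, almost surely $\ip\alpha{\xi_J}\ne0$ for every such $y$ with $\alpha\ne0$. There are three cases.
\begin{itemize}
\item If $F(\theta,y)\ne0$, the answers agree by continuity.
\item If $F(\theta,y)=0$ and $\alpha=0$, then $F(\cdot,y)$ is constant and $y$ is not special. Both answers are $h_\theta(y)$.
\item Otherwise $y$ is special, and $F(\theta^\eta,y)=G_y(u-\eta\xi_J,v)=\eta\ip\alpha{\xi_J}+o(\eta)$ has the required sign.
\end{itemize}
This proves the claim. By \eqref{eq:shift} and dominated convergence, the acceptance probabilities of the two instances differ by at most $0.01+o(1)$ as $\eta\to0$. A correct tester makes them differ by at least $1/3-0.01$.
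\end{proof}

In applications, we find the set $S$ with the following observation.

\begin{proposition}\label{prop:generic}
Let $\phi_1,\dots,\phi_r$ be linearly independent analytic functions on a connected analytic hypersurface $Z\subseteq\R^n$, where $n\ge2$. Then $Z$ has arbitrarily large finite subsets in which any $r$ points $x$ have linearly independent vectors $(\phi_i(x))_{i\le r}$.
\end{proposition}

\begin{proof}
Choose the points one at a time. Each new vector must avoid finitely many proper subspaces. The preimage of each subspace lies in the zero set of a nonzero analytic function, which has measure zero in $Z$.
\end{proof}

\subsection{Analytic Dudley Classes}

A \emph{Dudley class} has the form $\cH=\{\ind{g+f\ge0}:f\in\cF\}$, where $g$ is a fixed real function and $\cF$ is a finite-dimensional vector space of real functions. Its VC dimension is $\dim\cF$ \cite{WD81}. We call it \emph{analytic} if $\cX\subseteq\R^n$ is open and connected and all functions in $V=\cF+\R g$ are analytic.

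We call an analytic Dudley class \emph{multivariate} if there are $u_0,u_1,u_2\in V$ and a point $x_0$ at which $u_0\ne0$ and the gradients of $u_1/u_0$ and $u_2/u_0$ are independent. This excludes only classes whose features, up to scaling, trace out a curve.

\begin{lemma}\label{lem:bertini}
For a multivariate analytic Dudley class, there are $w\in g+\cF$ and a connected analytic hypersurface $Z$, on which $w=0$ and $\nabla w\ne0$, such that every function in $V$ vanishing on $Z$ is a scalar multiple of $w$.
\end{lemma}

\begin{proof}
Restrict to a small ball around $x_0$, which is injective on $V$, and divide all functions by $u_0$. We may thus assume $u_0=1$. The set $W=\{\lambda(g+f):\lambda\ne0,\ f\in\cF\}$ is open and dense in $V$. Call a connected analytic hypersurface a \emph{sheet} if some $w\in W$ vanishes on it with nonzero gradient.

Choose a sheet $Z$, with its function $w$, maximizing $r=\dim V|_Z$. We have $r\ge2$. Indeed, any element of $W$ close to $u_1-u_1(x_0)$ has a sheet near $x_0$ on which $u_2$ is nonconstant.

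Near a point of $Z$, take analytic coordinates $(s,t)$ in which $w=t$ and $s$ ranges over a ball. Write $\bar u(s)=u(s,0)$ and $\bar V=\{\bar u:u\in V\}$. By analyticity, $\dim\bar V=r$. Let $v\in V$ be nonzero and vanish on $Z$. Write $v=t^kb(s,t)$, with $k\ge1$, $b$ analytic and $\bar b\not\equiv0$. We claim that
\begin{equation}\label{eq:closure}
\bar b\,\bar u^k\in\bar V\qquad\text{for all }u\in V.
\end{equation}
For small $\eta\ne0$, the function $w-\eta u\in W$ has a sheet $t=\tau_\eta(s)$ over a fixed smaller ball, and $\tau_\eta(s)/\eta=u(s,\tau_\eta(s))\to\bar u(s)$. Choose $v_1,\dots,v_r\in V$ that restrict to a basis of $\bar V$. On the new sheet, the functions $v_1,\dots,v_r,\eta^{-k}v$ converge pointwise in $s$ to $\bar v_1,\dots,\bar v_r,\bar b\bar u^k$. If these limits were independent, the functions themselves would be independent for small $\eta$, contradicting maximality. This proves \eqref{eq:closure} on the smaller ball, and hence on the whole ball.

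A continuous function on a ball with infinitely many of its powers in $\bar V$ satisfies a polynomial equation, so it is constant. Apply \eqref{eq:closure} to $1+\lambda u$. The coefficient of $\lambda$ shows that $\bar b\bar V\subseteq\bar V$. So all powers of $\bar b$ lie in $\bar V$, and $\bar b$ is a nonzero constant. If $k\ge2$, the coefficient of $\lambda^2$ then shows that $\bar V$ is closed under squaring. All its elements would be constant, contradicting $r\ge2$.

So every nonzero $v\in V$ vanishing on $Z$ has $k=1$ and constant $\bar b$. The function $v-\bar bw\in V$ vanishes to order at least two, and must therefore be zero. Finally, rescale $w$ so that it lies in $g+\cF$.
\end{proof}

\begin{theorem}\label{thm:dudley}
Every multivariate analytic Dudley class of VC dimension $D$ has $\mtest(\cH)=\Theta(D/\epsilon)$. The lower bound holds even with finitely many adaptive queries.
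\end{theorem}

\begin{proof}
For a basis $\phi_1,\dots,\phi_D$ of $\cF$, the function $F(\theta,x)=g(x)+\sum_i\theta_i\phi_i(x)$ is a smooth family with $\nabla_\theta F=(\phi_i(x))_i$. Let $F(\theta_0,\cdot)$ be the function $w$ of Lemma~\ref{lem:bertini}. At least $D-1$ of the $\phi_i$ are independent on $Z\subseteq\partial_{\theta_0}$. Proposition~\ref{prop:generic} gives $S\subseteq Z$ with $|S|\ge5D$ and $\LVC_S(\cT_{\theta_0})\ge D-1$. Now apply Theorem~\ref{thm:boundary}. The upper bound is Proposition~\ref{prop:upper}.
\end{proof}

For $n\ge2$ and $k\ge1$, degree-$k$ PTFs are multivariate, as witnessed by $1,x_1,x_2$. They have $D=\binom{n+k}k$. The theorem also covers the two other Dudley classes studied in \cite{BFH21}: balls, via $1,x_1,x_2$, and trigonometric threshold functions in the plane, via $1,\cos x_1,x_2$.

\subsection{Neural Networks}

Theorem~\ref{thm:boundary} also applies when the parameters enter nonlinearly.

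\begin{theorem}\label{thm:nets}
For $n,k\ge2$, testing the class of functions $\ind{c+\sum_{i=1}^ka_i\tanh(\ip{w_i}x+b_i)\ge0}$ on $\R^n$ requires $\Omega(nk/\epsilon)$ samples, even with finitely many adaptive queries.
\end{theorem}

\begin{proof}
The class has finite VC dimension \cite{MS93}, and it is a smooth family because of the bias $c$. Choose $\theta_0$ with
\[
F(\theta_0,x)=\tanh(x_n)+\frac1k\sum_{i<k}\tanh(x_1+i).
\]
Its boundary is an analytic graph over $(x_1,\dots,x_{n-1})\in\R^{n-1}$. The coordinates of $\nabla_\theta F$ include $\frac1kx_l\operatorname{sech}^2(x_1+i)$ for $1\le i<k$ and $0\le l<n$, where $x_0=1$.

These $n(k-1)$ functions are independent. As functions of a complex variable $x_1$, the factors $\operatorname{sech}^2(x_1+i)$ have disjoint sets of double poles, and a nonzero affine coefficient cannot cancel a double pole. Apply Proposition~\ref{prop:generic} and Theorem~\ref{thm:boundary}.
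\end{proof}

\section{Classes of Boolean Functions}

On the hypercube, points cannot be moved by arbitrarily small amounts, so we verify local shattering directly. We encode bits as $\{0,1\}$ or $\{\pm1\}$, as convenient, and assume that $n$ is large.

\subsection{Polynomial Threshold Functions}

We use the following consequence of the restricted isometry property of random sign matrices.

\begin{theorem}[{\cite[Theorem 5.2]{BDDW08}}]\label{thm:rip}
There is $\alpha\in(0,1)$ such that, for all large $b$, there are $a_1,\dots,a_{320b}\in\{\pm1\}^b$ for which every subfamily of size at most $\alpha b$ has Gram matrix $\succeq(b/2)I$.
\end{theorem}

\begin{theorem}\label{thm:ptf}
There is $c>0$ such that, for $1\le k\le c\sqrt{n/\log n}$, the class $\cH$ of degree-$k$ PTFs on $\{0,1\}^n$ has $\mtest(\cH)=\Theta\big(\binom n{\le k}/\epsilon\big)$.
\end{theorem}

\begin{proof}
This is a Dudley class of dimension $D=\binom n{\le k}$, so Proposition~\ref{prop:upper} gives the upper bound.

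Let $b=\lfloor n/(8k)\rfloor\ge n/(16k)$ and $K=\binom{n-2b}{k-1}$. Then $K\ge(1-4bk/n)\binom n{k-1}\ge\frac12\binom n{k-1}$. Since $\frac nk\binom n{k-1}\ge\binom nk\ge D/2$, we get $Kb\ge D/64$. For small enough $c$ we also have $K\le n^k\le2^{\alpha b/2}$.

Write a point as $(y,a,t)$, where $y\in\{0,1\}^{n-2b}$, $a\in\{\pm1\}^b$, and the last $b$ bits encode an integer $t\in[-2^{b-1},2^{b-1})$ as an affine function. Our indices are the pairs $(R,j)$, where $R\subseteq[n-2b]$ has size $k-1$ and $j\in[320b]$. There are $M=320Kb\ge5D$ of them.

For each $R$ we use one copy of the lock and key construction of \cite{CFHPS26}, with an independent Gaussian key $w_R\sim\mathcal N(0,2^bI_b)$. Given a labelling $\ell$, define
\[
z_{R,j}=\big(\mathbf 1_R,\,a_j,\,\lfloor\ip{w_R}{a_j}\rfloor\big),\qquad
x_{R,j}=\big(\mathbf 1_R,\,a_j,\,\lfloor\ip{w_R}{a_j}+\ell_{R,j}\rfloor\big).
\]
By Chebyshev's inequality, all $|\ip{w_R}{a_j}|$ are below $2^{b-2}$, except with probability at most $16Mb2^{-b}=o(1)$. Condition on this event, which changes every law by $o(1)$ and makes all the points valid. The points $z_{R,j}$ are distinct because the $a_j$ are. The degree-$k$ polynomial
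\[
\sum_R\Big(\prod_{i\in R}y_i\Big)\big(t-\ip{w_R}a\big)
\]
is almost surely positive at $x_{R,j}$ when $\ell_{R,j}=1$, and negative when $\ell_{R,j}=0$.

Let $d=\lfloor\alpha Kb/(2e)\rfloor$ and $r=\lceil\alpha b\rceil$, and let $J$ be a random $d$-set of indices. The probability that $J$ contains $r$ indices with the same $R$ is at most
\[
K\binom{320b}r\Big(\frac dM\Big)^r\le K\Big(\frac{ed}{rK}\Big)^r\le K2^{-r}=o(1).
\]
For every other $J$, the unconditioned Gaussian vector $(\ip{w_R}{a_j})_{(R,j)\in J}$ has covariance $\succeq b2^{b-1}I$, by Theorem~\ref{thm:rip}. Shifting it by $\ell_J$ changes its law by at most $\sqrt{d/(b2^{b-1})}=o(1)$. Hence $\TV(x_J,z_J)=o(1)$. The whole index set is therefore $d$-shattered with $d=\Omega(D)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Decision Trees}

Let $\mathcal B_{n,k}$ be the class of decision trees with at most $k$ query nodes, where $1\le k\le2^{\sqrt n}$. Let $r$ be the largest integer with $2^{r+1}-1\le k$. Then $r\le\sqrt n$ and $2^r\ge k/4$.

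We define a random complete tree whose query nodes have heights $0,\dots,r$. Reserve a separate group of $s=\lfloor n/(r+1)\rfloor\ge\sqrt n/2$ variables for each height. Every node queries an independent uniform variable from its group. A node of height $0$ outputs that variable times an independent uniform sign. The resulting function $\{\pm1\}^n\to\{\pm1\}$ is always balanced.

Write $\ip f{f'}=\E_x[f(x)f'(x)]$ for uniform $x$, and put
\[
\lambda=\tfrac14\ln n,\qquad\delta_i=\frac{2e^\lambda}s\,4^{-i}\Big(1+\frac2s\Big)^i.
\]
Uniformly over $i\le r$,
\begin{equation}\label{eq:delta}
4^i\delta_i\lambda^2=O(n^{-1/4}\log^2n)=o(1).
\end{equation}

\begin{lemma}\label{lem:trees}
Let $(f_u)_u$ and $(f'_v)_v$ be finite families of random trees of height $i\le r$, all independent. If $W$ is a nonnegative matrix with row and column sums at most $2^i\lambda$, then
\[
\E\exp\Big(\sum_{u,v}W_{uv}\ip{f_u}{f'_v}\Big)\le\exp\big(\delta_i\|W\|_F^2\big).
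\]
\end{lemma}

\begin{proof}
We use induction on $i$. For $i=0$, identify the trees with uniform signed basis vectors $e_u,e'_v\in\R^s$. Let $Y_u=\sum_vW_{uv}e'_v$, so that $\|Y_u\|_\infty\le\lambda$. With $\kappa=e^\lambda/s$,
\[
\E_{e_u}\exp\ip{e_u}{Y_u}=\frac1s\sum_{l=1}^s\cosh Y_{u,l}\le\exp\big(\kappa\|Y_u\|_2^2\big).
\]
Fix the variables of the $e'_v$, leaving their signs $\sigma_v$ random. Then $\sum_u\|Y_u\|_2^2=\sigma^\top A\sigma$, where $A$ is $W^\top W$ with the entries for pairs of different variables set to zero. This matrix is positive semidefinite, with trace $\|W\|_F^2$ and norm at most $\lambda^2$. For a standard Gaussian vector $\zeta$, the inequality $\cosh y\le e^{y^2/2}$ gives
\[
\E_\sigma e^{\kappa\sigma^\top A\sigma}=\E_{\zeta,\sigma}e^{\sqrt{2\kappa}\ip{A^{1/2}\zeta}\sigma}\le\E_\zeta e^{\kappa\zeta^\top A\zeta}=\det(I-2\kappa A)^{-1/2}\le e^{2\kappa\|W\|_F^2}.
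\]
The last step uses $2\kappa\lambda^2\le1/2$. This proves the base case.

For $i\ge1$, fix the root variables, and let $E_{uv}$ indicate that $f_u$ and $f'_v$ have the same root variable. If $E_{uv}=0$, then $\ip{f_u}{f'_v}$ is the average of the four correlations between their subtrees. If $E_{uv}=1$, it is the average of the two correlations between corresponding subtrees. So the exponent has the same form at height $i-1$, with a matrix $W'$ whose row and column sums are halved, and
\[
\|W'\|_F^2=\frac14\sum_{u,v}W_{uv}^2(1+E_{uv}).
\]
By induction, the expectation is at most $\exp(\frac14\delta_{i-1}\|W\|_F^2)\cdot\E\prod_ue^{X_u}$, where $X_u=\frac14\delta_{i-1}\sum_vW_{uv}^2E_{uv}$. By \eqref{eq:delta}, $0\le X_u\le1$, so $e^{X_u}\le1+2X_u$. Given the roots of the $f'_v$, the $X_u$ are independent and each $E_{uv}$ has mean $1/s$. Hence $\E\prod_ue^{X_u}\le\exp(\frac2s\cdot\frac14\delta_{i-1}\|W\|_F^2)$, which completes the induction.
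\end{proof}

\begin{theorem}\label{thm:trees}
For $1\le k\le2^{\sqrt n}$, $\mtest(\mathcal B_{n,k})=\Theta(k\log n/\epsilon)$.
\end{theorem}

\begin{proof}
The class has $n^{O(k)}$ members. By a union bound, checking whether any of them fits $O(k\log n/\epsilon)$ samples is a valid test.

For the lower bound, let $d=\lfloor2^r\lambda\rfloor=\Omega(k\log n)$ and $M=\max\{d,5\VC(\mathcal B_{n,k})\}=O(k\log n)$. Let $\bS$ consist of $M$ independent uniform points, conditioned on being distinct. The conditioning changes their law by at most $M^22^{-n}=o(1)$.

Given $\ell\in\{\pm1\}^M$, draw a random tree $f$ of height $r$, and then draw each $x_j$ independently and uniformly from $f^{-1}(\ell_j)$. For $|J|=d$, the density of $x_J$ with respect to the uniform distribution is $\E_f\prod_{j\in J}(1+\ell_jf(x_j))$. Its second moment is
\[
\E_{f,f'}\big(1+\ip f{f'}\big)^d\le\E_{f,f'}e^{d\ip f{f'}}\le e^{\delta_rd^2}=1+o(1),
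\]
by Lemma~\ref{lem:trees} for the $1\times1$ matrix $(d)$, and by \eqref{eq:delta}. By Cauchy--Schwarz, $\TV(x_J,z_J)=o(1)$. So $[M]$ is $d$-shattered, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Upper Bounds}

\subsection{Dudley Classes}

For halfspaces, the following bound is proved in \cite{CFHPS26} using stable compression schemes. We include a short proof for Dudley classes, based on the sampling argument of G\"artner \& Welzl \cite{GW01}.

\begin{proposition}\label{prop:upper}
A Dudley class of dimension $D$ has a one-sided tester using $O(D/\epsilon)$ samples.
\end{proposition}

\begin{proof}
Accept if some $h\in\cH$ fits the sample. Let $\Phi=(g,\phi_1,\dots,\phi_D)$, where the $\phi_i$ are a basis of $\cF$. A sample can be fitted exactly when the following system in $w=(w_0,\dots,w_D)$ is feasible: $w_0\ge1$; $\ip w{\Phi(x)}\ge0$ for each positive example; and $\ip w{\Phi(x)}\le-1$ for each negative example.

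A feasible system has a unique solution of minimum norm. By the optimality conditions and Carath\'eodory's theorem, this solution is determined by at most $D+1$ constraints. So at most $D+1$ examples are \emph{essential}, in the sense that deleting one changes the solution.

Suppose $f$ is $\epsilon$-far, and let $P_i$ be the probability that the first $i$ examples are feasible. In that event, their solution defines a member of $\cH$, so it violates the next constraint with probability at least $\epsilon$. When it does, either the system becomes infeasible or the new example is essential. By exchangeability,
\[
\epsilon P_i\le(P_i-P_{i+1})+\frac{D+1}{i+1}.
\]
Summing over $m\le i<2m$ gives $\epsilon mP_{2m}\le D+2$. Take $m=\lceil3(D+2)/\epsilon\rceil$.
\end{proof}

\subsection{Sparse Classes}

Finally, we show that $\LVC$ and $\VC$ alone cannot give more than Corollary~\ref{cor:fixed}.

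\begin{proposition}\label{prop:tight}
For all $2\le k\le v$, there is a class $\cH$ on $\mathbb N$ with $\LVC_{\mathbb N}(\cH)=k$, $\VC_{\mathbb N}(\cH)=v$, and $\mtest(\cH)=O(k/(\epsilon\log k))$.
\end{proposition}

\begin{proof}
Let $\cH$ contain the functions with at most $k$ ones outside $[v-k]$. It has the stated dimensions. Replacing every label on $[v-k]$ by $0$ reduces testing $\cH$ to testing whether a function has at most $k$ ones, and preserves the distance. That problem is solved with $O(k/(\epsilon\log k))$ samples by \cite[Theorem 1.3]{Wan26}.
\end{proof}

\end{document}
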